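# The Price of a Fixed Blocklength in Non-Adaptive Local Decoding of Sparse Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length codes for $r$-sparse binary sequences of length $n$ in which each source bit is recovered from $d$ codeword symbols, read non-adaptively. For $r=n^{o(1)}$, Pananjady and Courtade attained length $n^{1/d+o(1)}$ by letting the length vary. For fixed length, the published lower and upper bounds have exponents near $1/d$ and $2/d$. For constant $d$, any constant alphabet (binary included), and $r$ above a constant, we prove that length $\Omega(n^{3/(2d+1)})$ is necessary. We also give ternary codes of length $O(rd\,n^{(3/2+\epsilon)/d})$ for $d\ge d_0(\epsilon)$. Thus, when $r\to\infty$ and $r=n^{o(1)}$, the optimal exponent over every fixed non-binary alphabet is asymptotic to $3/(2d)$ as $d$ grows. Over sufficiently large constant alphabets, we determine the optimal length within a factor $n^{\epsilon}$ for every fixed $d\ge2$ and every sparsity above a constant. For binary codewords, a gap between the constants $3/2$ and $2$ remains.

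## I. Introduction

A sequence with few ones can be stored in far fewer symbols than its length. The task becomes harder if each source bit must be recoverable from a handful of stored symbols. It is harder still if the locations to be read must be chosen in advance, as when the reads are issued in parallel.

Pananjady and Courtade [1] studied this tradeoff for codes whose length depends on the source sequence and is known to the decoder. For sequences of length $n$ and weight $r$, they achieved expected length $O(rd\,n^{1/d})$ with $d$ non-adaptive bit probes. Their converse shows that the exponent $1/d$ is optimal when $r\to\infty$ and $r=n^{o(1)}$. They stressed that no comparable characterization was available for a fixed blocklength. Is the fixed-length problem only harder to analyze, or does it have a different answer?

The fixed-length problem is known as static set membership. Buhrman et al. [2] proved the lower bound $\Omega(d\,r^{1-1/d}n^{1/d})$ for $d$ bit probes. Garg and Radhakrishnan [4] raised the exponent of $n$ to $(1-4^d/r)/(d-1)$. Both bounds allow adaptive probes. In the other direction, majority decoding on a random expander attains length $O_d\big(r(n/r)^{1/\lfloor (d-1)/2\rfloor}\big)$ non-adaptively for $d\ge5$ [4]–[6]. More is known for very small $d$ [3], [5], including a recent $\Omega(n^{3/5})$ bound for three non-adaptive bit probes and fixed $r\ge23$ [7]. For symbols of $\Theta(\log n)$ bits, Larsen et al. [8] found the optimal number of non-adaptive probes up to a constant factor. A constant factor in the number of probes, however, is a power in the blocklength. None of these results decides whether the exponent behaves like $1/d$, like $2/d$, or like something in between.

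### Our Contributions

We show that, for non-adaptive probes over any fixed non-binary alphabet, the exponent behaves like $3/(2d)$ when $r\to\infty$ and $r=n^{o(1)}$. Fixing the blocklength therefore raises it to the power $3/2$, in the limit of large $d$. The converse also holds for bits, where it improves the bounds above for every $d\ge5$ in this range of $r$. For large constant alphabets we find the exact exponent for each $d$ and each sparsity.

The converse rests on one obstruction, formed by pairs of queries that share two thirds of their probes. Our constructions show that, once a third symbol is available, nothing else matters to first order.

Several ingredients come from earlier work. Subdivided cliques are a standard obstruction in oriented graph coloring [11], and our large-alphabet code is a hypergraph relative of the colorings in [12]. The use of expanders and Hall's theorem to allocate memory cells follows [2]–[6]. Other sources are credited where they are used.

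## II. Notation and Problem Setting

We write $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. A sequence $x^n\in\{0,1\}^n$ is *$r$-sparse* if it has exactly $r$ ones. Throughout, $1\le r\le n/2$, and $\Sigma$ is an alphabet of size $q\ge2$.

**Definition 1.** A *$q$-ary non-adaptive $(r,d,n)$ code* maps each $r$-sparse $x^n$ to a nonempty word over $\Sigma$. For each length $\ell$ in use and each index $j\in[n]$, it specifies addresses $h_1(j),\dots,h_d(j)\in[\ell]$ and a function $f_j:\Sigma^d\to\{0,1\}$. If $x^n$ is mapped to $(c_1,\dots,c_\ell)$, we require
$$x_j=f_j\big(c_{h_1(j)},\dots,c_{h_d(j)}\big)\qquad\text{for all } j\in[n].$$
We write $\ell_q(r,d,n)$ for the smallest length of such a code whose codewords all have the same length.

For $q=2$ this is the non-adaptive model of [1]. Our converses use only two facts.

- **(F1)** Any prescribed values on at most $r$ indices extend to an $r$-sparse sequence.
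- **(F2)** At a given length, any set of indices has a subset of relative size at least $2^{-q^d}$ on which $f_j$ is the same function.

In our fixed-length constructions, the codeword consists of $d$ disjoint *tables* of $s$ *cells* each, and $h_t(j)$ is a cell of table $t$. We write $N(j)=\{h_1(j),\dots,h_d(j)\}$ and $N(U)=\bigcup_{j\in U}N(j)$.

## III. Main Results

### A. Bounds on blocklength

Define
$$\lambda_d=\min_{1\le i\le d}\ \max\{\,i,\ d-i/2\,\}.$$
For $d=3k,\ 3k+1,\ 3k+2$, this equals $2k,\ 2k+1,\ 2k+\tfrac32$ respectively. In particular, $2d/3\le\lambda_d\le(2d+1)/3$.

**Theorem 1.** *Let $m=q^d+1$. Suppose a $q$-ary non-adaptive $(r,d,n)$ code uses $T$ distinct lengths, the largest being $\ell$, and that $r\ge Tm^2$. Then for every $i\in[d]$,*
$$n\le 2^{q^d+2}\,m^{3/2}\max\{\ell^{\,i},\ \ell^{\,d-i/2}\}.\tag{1}$$
*In particular, for fixed $q$ and $d$ and all $r\ge m^2$,*
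$$\ell_q(r,d,n)=\Omega\big(n^{1/\lambda_d}\big)=\Omega\big(n^{3/(2d+1)}\big).$$

Three symbols suffice to meet this bound as $d$ grows.

**Theorem 2.** *For each $0<\epsilon\le 1/10$ there is a $d_0$ such that, for all $d\ge d_0$ and all $r$ and $n$,*
$$\ell_3(r,d,n)\le 13\,rd\;n^{1/\lfloor(2/3-\epsilon)d\rfloor}.$$

Since $\ell_q$ is non-increasing in $q$, the two theorems combine as follows.

**Corollary 1.** *Fix $q\ge3$, $\epsilon>0$, and $d$ sufficiently large in terms of $\epsilon$. If $r_n\to\infty$ and $r_n=n^{o(1)}$, then for all large $n$,*
$$n^{(3/2-\epsilon)/d}\le \ell_q(r_n,d,n)\le n^{(3/2+\epsilon)/d}.$$

With a larger constant alphabet, we need neither large $d$ nor $r=n^{o(1)}$. Let
$$\Phi(r,d,n)=\max_{1\le i\le d}\ \min\Big\{n^{1/i},\ \big(n^2\,r^{2(d-i)-1}\big)^{1/(2d-i)}\Big\}.$$

**Theorem 3.** *Fix $d\ge2$ and $0<\epsilon\le1$.*

*(a) For every $q$, all sufficiently large $n$, and all $r\ge(q^d+1)^2$, we have $\ell_q(r,d,n)\ge n^{-\epsilon}\,\Phi(r,d,n)$.*

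*(b) There is a $q=q(d,\epsilon)$ such that, for all sufficiently large $n$ and all $r$, we have $\ell_q(r,d,n)\le n^{\epsilon}\,\Phi(r,d,n)$.*

For $r=n^{o(1)}$ we have $\Phi=n^{1/\lambda_d+o(1)}$. Thus, for every $d\ge2$, the exponent in Theorem 1 is the best one that holds for all alphabets. For $r\ge n^{2/(2d+1)}$ the term $i=1$ is largest, and $\Phi=r(n/r)^{1/(d-1/2)}$. This differs from the counting bound of [2] by half a probe. As small examples,
$$\Phi(r,2,n)=n^{2/3}r^{1/3},\qquad \Phi(r,3,n)=\max\{n^{1/2},\ n^{2/5}r^{3/5}\}.$$

### B. Local decodability and the number of lengths

Theorem 1 also shows, within a factor $O(\log n)$, how many different lengths are needed to reach the variable-length exponent in the worst case.

**Corollary 2.** *Fix $d\ge2$ and $q$, and let $r_n\to\infty$ with $r_n=n^{o(1)}$. Every $q$-ary non-adaptive $(r_n,d,n)$ code with $o(r_n)$ distinct lengths has a codeword of length $\Omega(n^{1/\lambda_d})$. On the other hand, there is a binary non-adaptive code with $O(r_n\log n)$ distinct lengths, all at most $n^{1/d+o(1)}$.*

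The first assertion is Theorem 1. The second uses the code of [1] and a union bound. At each length $k\ge rd(2n)^{1/d}$, give every index an independent random $d$-subset of $[k]$ and decode by AND. A given sequence has no codeword of length $k$ with probability at most $n(rd/k)^d\le1/2$. Hence, for some choice of subsets, $\lceil r\log n\rceil+1$ consecutive lengths serve all $\binom nr$ sequences.

## IV. Proofs of Main Results

Here we prove Theorem 1 and give both constructions. Lemma 2 and Theorem 3(a) are proved in the supplementary material.

### A. Proof of Theorem 1

We need an unbalanced form of a known bound for subdivided cliques [9]. The argument by heavy and light pairs is standard; see [10].

**Lemma 1.** *Let $m\ge2$, and consider a simple bipartite graph with parts $X,Y$ and with $E>\max\{2m|X|,\ m^{3/2}|X|^{1/2}|Y|\}$ edges. Then there are $m$ vertices in $Y$ whose $\binom m2$ pairs can be assigned distinct common neighbors in $X$.*

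*Proof.* Call a pair in $Y$ *heavy* if it has at least $\binom m2$ common neighbors, and *light* otherwise. If some $m$ vertices are pairwise heavy, choose the common neighbors greedily.

Otherwise, by Turán's theorem, the neighborhood of a vertex of degree $\delta$ in $X$ contains at least $\delta^2/(2m)-\delta/2$ light pairs. Summing over $X$ and applying Cauchy–Schwarz gives
$$\frac{E^2}{2m|X|}-\frac E2\le\binom m2\binom{|Y|}2\le\frac{m^2|Y|^2}4.$$
Since $E>2m|X|$, the left side exceeds $E^2/(4m|X|)$. Hence $E^2<m^3|X||Y|^2$, a contradiction. ∎

Suppose (1) fails for some $i$. Fix a length $\ell'\le\ell$ in use and a set of at least $n/2$ indices. We claim that values can be prescribed on at most $m^2$ of these indices so that no word of length $\ell'$ decodes to them.

By (F2), more than $2m^{3/2}\max\{\ell^i,\ell^{d-i/2}\}$ of the indices use the same decoding function. If two of them have the same address tuple, prescribe $0$ for one and $1$ for the other.

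Otherwise, let $X=[\ell']^{i}$ and $Y=[\ell']^{d-i}$. View each of these indices as an edge joining its first $i$ addresses to its last $d-i$ addresses. Lemma 1 gives $m$ tuples in $Y$. Each pair of them is joined to its own vertex of $X$ by two indices. Prescribe $0$ for one of these two indices and $1$ for the other.

In any word of length $\ell'$, two of the $m>q^d$ tuples hold the same string of symbols. The two corresponding indices then read the same $d$ symbols and apply the same function. One of them is decoded incorrectly, which proves the claim.

Apply the claim to each of the $T$ lengths in turn, each time avoiding the indices already prescribed. This is possible because $Tm^2\le r\le n/2$. By (F1), some $r$-sparse sequence takes all the prescribed values. It has no codeword, a contradiction. ∎

### B. Proof of Theorem 2

Put $b=\lceil(1/3+\epsilon)d\rceil$, so that $d-b=\lfloor(2/3-\epsilon)d\rfloor$. Majority decoding needs each query to control more than half of its cells. The next lemma shows that just over a third is enough, provided no two queries overlap too much.

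**Lemma 2.** *For $d\ge d_0(\epsilon)$ there is a function $f:\{\pm1\}^d\to\{\pm1\}$ with the following property. Let $U$ be a finite set of indices, each probing one cell in each of $d$ tables, such that*

- **(C1)** *$|N(U')|\ge b|U'|$ for all $U'\subseteq U$;*
- **(C2)** *$|N(j)\cap N(k)|\le d-b$ for all distinct $j,k\in U$.*

*Then for any signs $(\sigma_j)_{j\in U}$, the cells can be given values $y_v\in\{\pm1\}$ such that $f(y_{h_1(j)},\dots,y_{h_d(j)})=\sigma_j$ for every $j\in U$.*

**Codebook construction.** Let $s=\lceil 3r(2^{d+3}n)^{1/(d-b)}\rceil$. For large $d$, the length $ds$ is within the claimed bound. Draw $2n$ address tuples independently and uniformly.

Consider $u\le3r$ of the tuples, and reveal their $du$ addresses one at a time. If they cover fewer than $bu$ cells, then more than $(d-b)u$ addresses repeat an earlier cell. This has probability at most
$$2^{du}(3r/s)^{(d-b)u}\le(8n)^{-u}.$$
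A union bound shows that, with probability at least $1-\sum_{u\ge1}4^{-u}=2/3$, every $u\le3r$ tuples cover at least $bu$ cells.

The expected number of pairs sharing at least $d-b$ cells is at most $2n^2\,2^d s^{-(d-b)}\le n/4$. With probability at least $3/4$ there are at most $n$ such pairs. Fix an outcome with both properties, delete one tuple from each such pair, and assign $n$ of the remaining tuples to the indices.

**Encoding procedure.** Let $S$ be the support of $x^n$, and let $U=\{j:N(j)\subseteq N(S)\}$. Then $|U|<3r$, since $3r$ indices cover at least $3rb>dr$ cells. So $U$ satisfies (C1) and (C2). Fill the cells of $N(S)$ using Lemma 2, with $\sigma_j=+1$ exactly when $j\in S$. Write a third symbol $*$ in every other cell.

**Decoding procedure.** Declare $x_j=1$ if no probed cell contains $*$ and $f$ returns $+1$. Otherwise declare $x_j=0$.

An index outside $U$ reads a $*$, and an index in $U$ is decoded correctly by Lemma 2. ∎

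### C. Proof of Theorem 3(b)

Let $\eta=\epsilon/2$, $\Delta=\lceil4/\eta\rceil$ and $s=\lceil n^\eta\,\Phi\rceil$. Since $\Phi\le n$, we have $ds\le n^\epsilon\Phi\le n^2$ for large $n$. Below, $C$ denotes constants depending only on $d$ and $\epsilon$.

**Codebook construction.** Let $i_0$ be the least $i$ with $s^i\ge n^{1+\eta}$. The term $i=d$ of $\Phi$ shows that $i_0\le d$. The definition of $\Phi$ gives
$$s^{2d-i}\ge n^{2+\eta}\,r^{2(d-i)-1}\qquad(1\le i<i_0).\tag{2}$$
The term $i=1$ is at least $r(n/r)^{1/d}$, so also
$$s^d\ge n^{1+\eta}\,r^{d-1}.\tag{3}$$

Draw $2n$ address tuples independently and uniformly. The expected number of pairs sharing at least $i_0$ cells is $o(n)$. Delete one tuple from each such pair. With probability $1-o(1)$ at least $n$ tuples remain, and we assign $n$ of them to the indices. These tuples are distinct.

We claim that, with probability $1-o(1)$, every set $W$ of $w$ cells with $1\le w\le dr$ has two properties.

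- **(P1)** Fewer than $\Delta w$ indices $j$ have $N(j)\subseteq W$.
- **(P2)** There are no $\Delta w$ disjoint pairs $\{j,k\}$ with $N(j)\cap N(k)\ne\emptyset$ and $N(j)\triangle N(k)\subseteq W$.

For a fixed $W$, (3) bounds the probability that (P1) fails by
$$\binom{2n}{\Delta w}(w/s)^{d\Delta w}\le(Cn^{-\eta})^{\Delta w}.$$
By (2), the probability that a given pair shares between $1$ and $i_0-1$ cells and has all its other cells in $W$ is at most
$$\pi=\sum_{1\le i<i_0}2^ds^{-i}(w/s)^{2(d-i)}\le Cw\,n^{-2-\eta}.$$
Disjoint pairs are independent, so (P2) fails with probability at most $\binom{2n^2}{\Delta w}\pi^{\Delta w}\le(Cn^{-\eta})^{\Delta w}$. There are at most $n^{2w}$ sets of size $w$, and the claim follows.

**Encoding procedure.** Let $S$ be the support of $x^n$, and let $U=\{j:N(j)\subseteq N(S)\}$. By (P1) and Hall's theorem, each $k\in S$ can be given a *home* in $N(k)$ so that no cell is home to more than $\Delta$ indices. A *conflict* is a pair $j\in U\setminus S$, $k\in S$ such that $j$ probes the home of $k$. Its *difference* is the nonempty set $N(j)\triangle N(k)$. Each $j\in U\setminus S$ is in at most $d\Delta$ conflicts.

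Fix a nonempty $W\subseteq N(S)$, and consider the conflicts whose difference lies in $W$. By (P2), a maximal disjoint family of them involves a set $Z$ of fewer than $2\Delta|W|$ indices. Each of these conflicts has a member in $Z$, so both its members probe only cells of $W\cup N(Z)$. Applying (P1) to this set, we find that there are at most $\Gamma|W|$ such conflicts, where $\Gamma=d\Delta^2(1+2d\Delta)$.

Hence some cell of $W$ lies in at most $2d\Gamma$ of their differences. Starting from $W=N(S)$, repeatedly remove such a cell and place it last among those remaining. In the resulting order, each cell is the last cell of the difference for at most $2d\Gamma$ conflicts.

Color the cells in this order with $2d\Gamma+1$ colors. If the last cell of a conflict's difference is in table $t$, it is one of $h_t(j),h_t(k)$, and we give it a color different from that of the other. The two members of every conflict now see different color sequences.

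In each cell of $N(S)$, write its color and the set of color sequences seen by the indices whose home it is. Write $*$ in every other cell. The number of possible symbols depends only on $d$ and $\epsilon$.

**Decoding procedure.** Declare $x_j=1$ if no probed cell contains $*$ and the color sequence that $j$ sees is listed in one of the probed cells. Otherwise declare $x_j=0$.

An index in $S$ finds its sequence at its home. An index outside $U$ reads a $*$. An index in $U\setminus S$ finds only the sequences of indices in conflict with it, and these differ from its own. ∎

## V. Concluding Remarks

All our results concern non-adaptive probes, and the constructions are not explicit. We close with two comments on binary codewords.

### A. Sources with unspecified positions

Suppose the encoder receives $r$ arbitrary indices with arbitrary bit values, and the decoder may answer as it likes elsewhere. This is the static retrieval problem. The proof of Theorem 1 applies unchanged. The code of Theorem 2 no longer needs the symbol $*$, because Lemma 2 applies directly to the $r$ indices. For retrieval, therefore, Corollary 1 holds for $q=2$ as well.

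### B. The remaining gap for bits

For sparse sequences with $r\to\infty$, $r=n^{o(1)}$ and binary codewords, the exponent lies between $3/(2d+1)$ and $1/\lfloor(d-1)/2\rfloor$ for $d\ge5$. We have not closed this gap. By the previous remark, a better leading constant in the lower bound cannot come from inspecting only $n^{o(1)}$ queries. It would have to exploit the requirement that all $n-r$ zeros be decoded correctly.

## References

[1] A. Pananjady and T. A. Courtade, "Compressing sparse sequences under local decodability constraints," in *Proc. IEEE ISIT*, 2015.

[2] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, vol. 31, no. 6, pp. 1723–1744, 2002.

[3] N. Alon and U. Feige, "On the power of two, three and four probes," in *Proc. SODA*, 2009, pp. 346–354.

[4] M. Garg and J. Radhakrishnan, "Set membership with a few bit probes," in *Proc. SODA*, 2015. arXiv:1504.02035.

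[5] M. Garg and J. Radhakrishnan, "Set membership with non-adaptive bit probes," in *Proc. STACS*, 2017. arXiv:1612.09388.

[6] M. G. A. H. Baig, A. Kumar, P. K. Saw, and V. Tripathi, "Revisiting non-adaptive set membership schemes: Removing the logarithmic factor," arXiv:2610.19706.

[7] M. G. A. H. Baig, A. Kumar, P. K. Saw, and V. Tripathi, "Improved lower bounds for three non-adaptive bit probes," arXiv:2612.50490.

[8] K. G. Larsen, R. Pagh, G. Persiano, T. Pitassi, K. Yeo, and O. Zamir, "Optimal non-adaptive cell probe dictionaries and hashing," arXiv:2308.16042.

[9] N. Alon, M. Krivelevich, and B. Sudakov, "Turán numbers of bipartite graphs and related Ramsey-type questions," *Combin. Probab. Comput.*, vol. 12, 2003.

[10] D. Conlon and J. Lee, "On the extremal number of subdivisions," *Int. Math. Res. Not.*, 2021.

[11] A. V. Kostochka, E. Sopena, and X. Zhu, "Acyclic and oriented chromatic numbers of graphs," *J. Graph Theory*, vol. 24, 1997.

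[12] N. Alon and T. H. Marshall, "Homomorphisms of edge-colored graphs and Coxeter groups," *J. Algebraic Combin.*, vol. 8, 1998.

[13] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[14] A. Girão, T. Kittipassorn, and K. Popielarz, "Generalized majority colourings of digraphs," *Combin. Probab. Comput.*, vol. 26, 2017.

[15] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

## Appendix: Supplementary Material

### A. Proof of Lemma 2

Each index will derive a *name* from coarse averages of the bits it reads. Its sign is stored as a faint multiple of a random *signature* attached to that name, as in spread-spectrum signaling. The signal is too weak to disturb the names, and signals stored under other names act as noise.

We use the Hoeffding and Azuma inequalities and the symmetric Lovász local lemma [13]. The last of these says that finitely many events can all be avoided if each has probability at most $p$, each is mutually independent of all but $D$ of the others, and $ep(D+1)\le1$. A cell may be probed by arbitrarily many indices, so we will apply it in stages.

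Throughout, $d$ is sufficiently large in terms of $\epsilon$.

**Step 1: The function $f$.** Set
$$B=\lceil 2000/\epsilon\rceil,\quad M=\lceil d^{0.1}\rceil,\quad Q=d^{0.7},\quad \gamma=d^{-0.4},\quad \tau=d^{0.55}.$$
Partition the $d$ tables into $B$ *blocks* of size at most $\lceil d/B\rceil$. For large $d$,
$$d^{0.9}/(2M)>6Q,\tag{4}$$
and
$$\text{any set of at least }\epsilon d\text{ tables has at least }d^{0.9}\text{ members in each of 1000 blocks.}\tag{5}$$

The *name* $\nu(y)\in\mathbb Z^B$ of a vector $y\in[-1,1]^d$ has one coordinate $\lfloor Q^{-1}\sum_{t\in\beta}y_t\rfloor$ for each block $\beta$. In Step 4 we choose a *signature* $\alpha(g)\in\{\pm1\}^d$ for each $g\in\mathbb Z^B$, independently of $U$ and the signs. Define
$$f(y)=\operatorname{sign}\sum_{g:\ \|g-\nu(y)\|_\infty\le1}\langle\alpha(g),y\rangle,\tag{6}$$
with $\operatorname{sign}0=1$.

**Step 2: Owners and levels.** By (C1) and Hall's theorem, there are disjoint sets $\Lambda_j\subseteq N(j)$ of size $b$, one for each $j\in U$. We say that $j$ *owns* the cells of $\Lambda_j$. Unowned cells are set to $+1$.

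Say that $k$ *covers* $j\ne k$ if $|\Lambda_j\setminus N(k)|<\epsilon d$. An index covers at most one other, since $b+2(b-\epsilon d)>d$. If $k$ covers $j$, put $\Lambda_k'=\Lambda_k\setminus N(j)$. In this case (C2) gives
$$|\Lambda_k\cap N(j)|\le(d-b)-(b-\epsilon d),$$
so $|\Lambda'_k|\ge3b-d-\epsilon d\ge\epsilon d$. If $k$ covers no index, put $\Lambda'_k=\Lambda_k$. Thus $|\Lambda_k'|\ge\epsilon d$ always, and for $j\neq k$,
$$\Lambda'_k\cap N(j)\ne\emptyset\ \Longrightarrow\ |\Lambda_j\setminus N(k)|\ge\epsilon d.\tag{7}$$

Draw an arc $j\to k$ if $j\neq k$ and $j$ probes a cell owned by $k$. Out-degrees are at most $d$. To control in-degrees we weight the indices, in the spirit of the Perron–Frobenius weights of [14]:
$$w_k=\sum_{a\ge0}(2d)^{-a}\cdot\#\{\text{walks of length }a\text{ ending at }k\}.$$
The series converges, since there are at most $|U|d^a$ walks of length $a$. For each $a$, we have $w_k\ge(2d)^{-a}\sum_jw_j$, where the sum is over the indices $j$ with a walk of length $a$ to $k$. Define the *level* $\operatorname{lev}(k)=\lfloor\log_{2d}w_k\rfloor$. The inequality has two consequences.

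- **(L1)** If $j\to k$, then $\operatorname{lev}(k)\ge\operatorname{lev}(j)-1$.
- **(L2)** For each $k$, at most $\sum_{a=0}^3(2d)^{a+3}\le2(2d)^6$ indices of level at least $\operatorname{lev}(k)-2$ have a walk of length at most 3 to $k$.

For (L2), note that each such index has weight greater than $(2d)^{-3}w_k$.

A cell has the level of its owner, and an unowned cell has level $\infty$. A cell is *high* for $j$ if its level is at least $\operatorname{lev}(j)+3$.

**Step 3: A random assignment.** Call a block *active* for $j$ if its tables contain at least $d^{0.9}$ cells of $\Lambda_j$. Draw the following variables independently:

- $\theta_{j,\beta}$, uniform on $[M]$ if block $\beta$ is active for $j$, and equal to $0$ otherwise;
- $\xi_v$, uniform on $[-1,1]$, for each owned cell $v$.

Let $\omega_j$ collect $\theta_j=(\theta_{j,\beta})_\beta$ and $(\xi_v)_{v\in\Lambda_j}$. These variables have the level of $j$. For a cell $v\in\Lambda_j$ in block $\beta$, put $a_v=\theta_{j,\beta}/(2M)\in[0,1/2]$.

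Process the indices in order of decreasing level. For an index $j$, define $p_j\in[-1,1]^d$ as follows. With $v=h_t(j)$, its $t$-th entry is $y_v$ if $v$ is high for $j$, and $a_v$ otherwise. Let $\nu_j=\nu(p_j)$. For each $v=h_t(j)\in\Lambda_j$, put
$$\mu_v=a_v+\gamma\,\sigma_j\,\alpha_t(\nu_j)\,\mathbf 1\{v\in\Lambda_j'\},$$
and set $y_v=+1$ if $\xi_v\le\mu_v$ and $y_v=-1$ otherwise. Given $\mu_v$, the mean of $y_v$ is $\mu_v$. Induction on the level gives the following.

- **(D)** The name $\nu_k$ and the bits owned by $k$ depend on $\omega_i$ only if $i$ is reached from $k$ by a walk, possibly empty, in which every step but the last raises the level by at least 3. By (L1), such an $i$ has level at least $\operatorname{lev}(k)-1$. Moreover, $\nu_k$ depends on $\xi_v$ only if $v$ is high for $k$.

The vector read by $j$ can be written as
$$y[j]=p_j+\gamma z_j+\rho_j .$$
To define the last two terms, let $v=h_t(j)$. If $v$ is high for $j$, then $z_{j,t}=\rho_{j,t}=0$. Otherwise $\rho_{j,t}=y_v-\mu_v$, while $z_{j,t}=\sigma_k\alpha_t(\nu_k)$ if $v\in\Lambda'_k$ for some $k$, and $z_{j,t}=0$ if there is no such $k$.

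Call $j$ *good* if both conditions below hold for every block $\beta$ and every $g$ with $\|g-\nu_j\|_\infty\le2$.

- **(G1)** $\big|\sum_{t\in\beta}\rho_{j,t}\big|\le\tau$ and $|\langle\alpha(g),\rho_j\rangle|\le\tau$.
- **(G2)** $\big|\langle\alpha(g),\,p_j+\gamma z_j\rangle-\gamma\sigma_j|\Lambda_j'|\,\mathbf 1\{g=\nu_j\}\big|\le\tau$.

If $j$ is good, the block sums of $y[j]$ and $p_j$ differ by at most $\gamma d+\tau<Q$. Hence $\|\nu(y[j])-\nu_j\|_\infty\le1$. The sum in (6) is then within $2\cdot3^B\tau$ of $\gamma\sigma_j|\Lambda'_j|$. Since $\gamma|\Lambda'_j|\ge\epsilon d^{0.6}>2\cdot3^B\tau$, we get $f(y[j])=\sigma_j$. It remains to make every index good.

**Step 4: Choice of signatures.** Fix $j$, and fix all random variables except $\theta=\theta_j$. Call $k$ a *writer* if it contributes an entry to $z_j$. There are at most $d$ writers, and $j$ is one of them.

By (L1), a writer $k$ has level at least $\operatorname{lev}(j)-1$. So no cell of $\Lambda_j$ is high for $k$. A cell that is high for $k$ has level at least $\operatorname{lev}(j)+2$, so by (D) its bit does not depend on $\theta$. Consequently, an entry of $p_k$ in block $\beta$ equals $\theta_\beta/(2M)$ if its cell belongs to $\Lambda_j$. Every other entry is a constant in $[-1,1]\cap\frac1{2M}\mathbb Z$.

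A *scenario* records this description of $p_k$ and the sign $\sigma_k$ for each writer, with $j$ listed first. It also records which writer, if any, contributes each entry of $z_j$. There are at most
$$d\,(4M+2)^{d^2}\,2^d\,(d+1)^d\le e^{d^3}$$
possible scenarios, and the list of possibilities depends on neither $U$ nor $\alpha$. A scenario determines the range of $\theta$ and the maps $\theta\mapsto\nu_k(\theta)$. By (4), the map $\theta\mapsto\nu_j(\theta)$ is injective.

Fix a scenario and an offset $o\in\{-2,\dots,2\}^B$, and put $g(\theta)=\nu_j(\theta)+o$. Call $\theta$ a *clash* if $g(\theta)=\nu_k(\theta)$ for some writer $k\ne j$. Call $\theta$ *bad* if it is not a clash and (G2) fails at $g(\theta)$.

*Claim.* The signatures can be chosen so that, for every scenario and offset, fewer than $3d^4$ values of $\theta$ are bad.

Choose the signatures independently and uniformly. If $\theta$ is not a clash, the expression inside the absolute value in (G2) is the inner product of $\alpha(g(\theta))$ with a vector in $[-1,1]^d$. That vector is determined by at most $d$ other signatures. (When $o=0$, the subtracted term removes exactly the contribution of $j$ to $\gamma z_j$.) By Hoeffding's inequality, given all signatures other than $\alpha(g(\theta))$, the value $\theta$ is bad with probability at most $2e^{-d^{0.1}/2}$.

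On the values that are not clashes, draw an arc $\theta\to\theta'$ if $\alpha(g(\theta'))$ is one of the other signatures used by $\theta$. Since $g$ is injective, out-degrees are at most $d$, so the underlying graph is $(2d+1)$-colorable. Any $3d^4$ values therefore include $d^3$ with no arcs among them. Given all signatures other than their own, these $d^3$ values are bad independently. The claim thus fails with probability at most
$$5^B\,e^{d^3}\big(M^B\cdot 2e^{-d^{0.1}/2}\big)^{d^3}<1 .$$
This proves the claim. Fix such signatures from now on.

**Step 5: Each index is likely to be good.** Let $E_j$ be the event that $j$ is not good. We show that, whatever values the conditioning variables take,
$$\Pr\{E_j\mid\text{all variables of level}\ge\operatorname{lev}(j)+3\}\le d^{-60}.\tag{8}$$

For (G1), condition also on all the variables $\theta_k$. By (D), this fixes $\nu_j$. Reveal the remaining $\xi_v$ in order of decreasing level. The entries of $\rho_j$ are then martingale differences bounded by 2. By Azuma's inequality, (G1) fails with probability at most $2(B+5^B)e^{-d^{0.1}/8}$.

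For (G2), condition instead on everything except $\theta_j$. This fixes a scenario. By (5), $\theta_j$ is uniform on at least $M^{1000}\ge d^{100}$ values. So it is bad for some offset with probability at most $3\cdot5^Bd^{-96}$.

It remains to bound clashes. Let $k\ne j$ be a writer. By (7) and (5), there are 1000 blocks that each contain at least $d^{0.9}$ cells of $\Lambda_j\setminus N(k)$. Each such block $\beta$ is active for $j$. The difference between its sums in $p_j$ and in $p_k$ is an affine function of $\theta_{j,\beta}$ alone, with slope greater than $6Q$ by (4). A clash with $k$, at any offset, requires this difference to lie in $(-3Q,3Q)$. At most one value of $\theta_{j,\beta}$ achieves that. Hence a clash with some writer has probability at most $d\,M^{-1000}\le d^{-99}$.

Adding the three bounds proves (8).

**Step 6: Fixing one level at a time.** The event $E_j$ is determined by the variables, names and bits of the owners of the cells in $N(j)$. By (D), it depends on $\omega_i$ only if $i$ is reached from $j$ by a walk in which all but at most two steps raise the level by at least 3. Together with (L1), this has two consequences:

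- $E_j$ depends only on variables of level at least $\operatorname{lev}(j)-2$;
- if $E_j$ depends on $\omega_i$ and $\operatorname{lev}(i)\le\operatorname{lev}(j)+2$, the walk has length at most 3.

Let $P_j(a)$ be the conditional probability of $E_j$ given the variables of level at least $a$. We fix the variables for decreasing integers $a$ while maintaining
$$P_j(a)\le d^{-10(a-\operatorname{lev}(j)+3)}\qquad\text{whenever }-2\le a-\operatorname{lev}(j)\le3.\tag{9}$$
For $a=\operatorname{lev}(j)+3$, this holds automatically by (8).

Suppose the levels above $a$ have been fixed, and draw the variables of level $a$. For each $j$ with $|a-\operatorname{lev}(j)|\le2$, the mean of $P_j(a)$ is $P_j(a+1)$. By Markov's inequality, (9) fails for $j$ with probability at most $d^{-10}$. This failure event depends on at most $(2d)^3$ of the $\omega_i$ being drawn. By (L2), each of these is involved in at most $2(2d)^6$ failure events. Since
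$$e\,d^{-10}\big(2(2d)^9+1\big)\le1,$$
the local lemma supplies values that preserve (9).

At $a=\operatorname{lev}(j)-2$, the event $E_j$ is determined and has conditional probability less than 1, so it does not occur. Thus every index is good. ∎

### B. Proof of Theorem 3(a)

Let $\ell=\ell_q(r,d,n)$ and $\eta=\epsilon/7$. The identity code gives $\ell\le n$, and (F1) gives $q^\ell\ge2^r$. Below, $C$ denotes constants depending only on $d$, $q$ and $\epsilon$.

Fix $i\in[d]$. We show that $\ell$ is at least $n^{-\epsilon}$ times the $i$-th term of $\Phi$. Theorem 1 gives $\ell=\Omega\big(\min\{n^{1/i},n^{2/(2d-i)}\}\big)$, which suffices if $i=d$ or $r<n^{3\eta}$. We are also done if $\ell^i>n^{1-2\eta}$. Assume that none of these cases holds, and put
$$\chi=\lfloor n^\eta\rfloor,\qquad u=\lfloor rn^{-3\eta}\rfloor\ge1 .$$
For large $n$, we have $2u\le u\chi\le\ell$.

By (F2), there is a set $V$ of at least $n2^{-q^d}$ indices with a common decoding function. Let $D=\lfloor|V|/(2\ell^i)\rfloor$, so that $D>\chi$ for large $n$. Classify the indices of $V$ by their first $i$ addresses, and cut each class into *groups* of size $D$. At most $|V|/2$ indices are left over, so we may keep exactly $\ell^i$ groups and ignore all other indices. The *tail* of an index is the tuple of its last $d-i$ addresses. A *pair* will mean two indices in the same group.

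**Step 1: A labeling.** A *box* is a product of $d-i$ nonempty subsets of $[\ell]$, each of size at most $2u$. For a box $\mathcal B$, let $V(\mathcal B)$ be the set of indices belonging to a pair with both tails in $\mathcal B$. Given a labeling of the indices by 0 and 1, call a pair *mixed* if its two labels differ. Call a box *pure* if no mixed pair has both tails in it.

Under a uniformly random labeling, $\mathcal B$ is pure with probability at most $2^{-|V(\mathcal B)|/2}$. There are at most $n^{2ud}$ boxes. We can therefore fix a labeling for which
$$|V(\mathcal B)|\le5ud\log n\quad\text{for every pure box }\mathcal B.\tag{10}$$

**Step 2: Coloring small sets of addresses.** A coloring of addresses *separates* a pair if its two tails receive different color sequences. Let $W\subseteq[\ell]$ have size at most $2drn^{-\eta}$. We claim that some coloring of $W$ separates every mixed pair with both tails in $W^{d-i}$, and produces at most $\chi$ color sequences on tails.

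We use an $\varepsilon$-net argument [15]. Let $\delta>0$ be a small constant, and let $\mathcal P$ be any nonempty family of such pairs. Suppose every coloring $W\to\Sigma$ leaves more than a $\delta$ fraction of $\mathcal P$ unseparated. Sample $\lfloor r/2\rfloor$ members of $\mathcal P$ independently and uniformly. For large $n$,
$$q^{|W|}(1-\delta)^{\lfloor r/2\rfloor}<1,$$
so for some sample, no coloring separates all the sampled pairs. But by (F1), some codeword decodes to their labels. That codeword separates them all, because the members of a pair share their decoding function and their first $i$ addresses. This is a contradiction.

So some coloring $W\to\Sigma$ separates all but a $\delta$ fraction of $\mathcal P$. Apply this repeatedly to the pairs not yet separated. After $k=\lceil3\log n/\log(1/\delta)\rceil$ rounds, none remain. The product of the $k$ colorings produces at most $q^{kd}$ color sequences. This is at most $\chi$ if $\delta$ is small enough and $n$ is large, which proves the claim.

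**Step 3: Counting.** A *matching* is a set of $u$ pairs from distinct groups. Call it *pure* if all its tails lie in one pure box. The number of matchings is
$$\binom{\ell^i}{u}\binom D2^u\ge\Big(\frac{n^2}{C\,\ell^iu}\Big)^u.$$
A matching is determined by its $2u$ indices. By (10), the number of pure matchings is at most
$$\Big(\frac{e\ell}{2u}\Big)^{2u(d-i)}\binom{\lfloor5ud\log n\rfloor}{2u}\le\Big(C(\ell/u)^{2(d-i)}\log^2n\Big)^u.$$

Now choose $u\chi$ distinct groups uniformly at random, and choose $\chi+1$ distinct members uniformly from each. Let $W$ be the set of addresses in their tails. Then $|W|\le du\chi(\chi+1)\le2drn^{-\eta}$, so we can color $W$ as in Step 2.

In each chosen group, two chosen members have the same color sequence. For some $u$ of the groups, this sequence is the same. All tails in the box spanned by these $u$ pairs receive that one sequence, so the box is pure. Thus the chosen indices always contain a pure matching.

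The chosen indices contain $\binom{u\chi}{u}\binom{\chi+1}2^u\le(Cn^{3\eta})^u$ matchings. By symmetry, every matching is equally likely to be among them. So at least a $(Cn^{3\eta})^{-u}$ fraction of all matchings are pure. Comparing this with the two counts above and taking $u$-th roots gives
$$\frac{n^2}{\ell^iu}\le C\,n^{3\eta}\,(\ell/u)^{2(d-i)}\log^2n .$$
Since $u\ge rn^{-3\eta}/2$, we obtain
$$\ell^{\,2d-i}\ge\frac{n^2\,r^{2(d-i)-1}}{C\,n^{6d\eta}\log^2n}.$$
Finally, $2d-i\ge d$ and $6\eta<\epsilon$. Hence $\ell\ge n^{-\epsilon}\big(n^2r^{2(d-i)-1}\big)^{1/(2d-i)}$ for large $n$, as required. ∎
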